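# Optimal Scaling Laws from Backpropagation: Sequential Feature Recovery at Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that online SGD attains the optimal scaling exponent in a class of nonlinear networks of arbitrary, even infinite, depth. Each unit of the teacher reads its own Gaussian patch through an unknown filter, and the output is increasing in the resulting features. A student with the same hidden connections trains the filters of all layers at once from a random start. Under a condition on the teacher's Hessian, SGD recovers every feature within a polylogarithmic factor of its information-theoretic threshold. The condition holds for every contractive network with nonnegative weights, whatever its architecture. It also holds for trees with weights $\pm w$ throughout their ordered phase. For a tree with fan-in $b$ and order-to-chaos parameter $\chi<1$, the optimal exponent is $\log(1/\chi)/\log(b/\chi)$. For $\chi\ge1$, no estimator obeys a power law. One-shot feature estimators have a strictly smaller exponent than SGD, and kernel methods have exponent $O(1/\log d)$ in patch dimension $d$. The main tool is a dimension-free lower bound on the correlation between the backpropagated signals of teacher and student.

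## 1 Introduction

Does a deep network trained by backpropagation use its data as well as any algorithm could? Scaling laws make this question quantitative. The test error falls as a power of the sample size (Kaplan et al., 2020), and one can ask whether training reaches the best exponent. For kernels, the exponent is read off a fixed spectrum (Caponnetto and De Vito, 2007). For two-layer networks, it has been traced to features that emerge one after another (Ren et al., 2025; Defilippis et al., 2026). For deeper networks there are guarantees on hierarchical targets (Dandi et al., 2025; Ren et al., 2026; Bruna, 2026), but they do not identify an optimal exponent for the error.

Wortsman Zurich et al. (2026) joined the last two lines of work. They give the $i$-th latent feature of a compositional target the weight $i^{-\gamma}$. A spectral estimator then recovers the features in order, with error exponent $1-1/(2\gamma)$. They suggest that scaling laws in deep learning reflect the gradual formation of representations across layers. In their model, however, these features all sit in one layer and are extracted in one step. This paper asks whether the mechanism survives when the features are spread over unboundedly many layers and are learned by gradient descent.

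The difficulty is specific to depth. A deep feature acts on the label through a product of derivatives, which itself depends on other features. A learner who knows this product only approximately loses signal at every layer. Since $n$ samples reach a depth of order $\log n$, a constant loss per layer changes the exponent. Our key technical idea is an inequality that bounds the total loss in terms of the teacher's Hessian. Along the SGD trajectory, it gives a loss that is independent of depth.

Our **main contributions** are the following.

- We give a criterion under which SGD, with one learning rate for all layers, recovers each feature at its information-theoretic threshold up to logarithms. No estimator then has a better scaling exponent.
- We verify the criterion uniformly in depth, width and wiring for contractive networks with nonnegative weights.
- We compute the optimal exponent of an infinitely deep tree network, and show that a power law exists exactly in the ordered phase.
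- We prove that one-shot feature estimators and kernel methods miss this exponent. An iterated spectral method attains it in the proportional regime without knowing the network.

Overall, sequential feature recovery extends to unbounded depth, where reaching the optimal exponent requires using the features already learned to find the next ones.

## 2 Setting

Let $V$ be a finite or countable set of units. The input $x=(x_v)_{v\in V}$ consists of independent patches $x_v\sim\mathcal N(0,I_d)$. We observe $n$ independent samples of $(x,y)$, where

$$
z_v=\langle a_v,x_v\rangle,\qquad y=f(z)+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,1),\quad \sigma>0 .
$$

The filters $a_v\in\mathbb S^{d-1}$ are unknown. In lower bounds they are independent and uniform, and $\mathbf E$ averages over them and over the training set. The symbol $\mathbb E$ averages over one sample. The error of a predictor is $\mathrm{MSE}=\mathbb E(\hat f(x)-f(z))^2$.

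The link $f$ is $C^2$ in every finite set of coordinates, with $|f|\le1$ and $0<\partial_vf\le1$. We write

$$
J_v=\partial_vf,\qquad I_v=\mathbb E J_v^2,\qquad H_{uv}=\mathbb E(\partial_u\partial_vf)^2 .
$$

Thus $J_v$ is the signal that backpropagation sends to unit $v$. The *influence* $I_v$ plays the role of a squared feature weight. Rates are expressed through

$$
R(\tau)=\sum_v\min\{I_v,\tau\},\qquad R_0(\tau)=\sum_{v:\,I_v\le\tau}I_v .
$$

The links of interest are deep networks. Let $\phi$ be odd and $C^2$, with $|\phi|\le1$, $0<\phi'\le1$ and $|\phi''|\le\Lambda\phi'$. An example is $\tanh$. Given an output unit $o$, set

$$
s_p=z_p+\sum_u W_{pu}h_u,\qquad h_p=\phi(s_p),\qquad f=h_o. \tag{2.1}
$$

We consider two families.

- **Contractive networks.** The weights $W_{pu}\ge0$ form any acyclic graph in which every unit has a path to the output. All row and column sums of $W$ are at most $\rho<1$. Dense layers, skip connections and infinite depth are allowed. By contraction, (2.1) has a unique solution.

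- **Tree networks.** The units form the infinite $b$-ary tree with root $o$, where $b\ge2$, and every edge has weight $w\in(0,1)$. We write $|v|$ for the depth of $v$. Fix a symmetric law $\mu$ such that $\phi(z+w\sum_{j\le b}h_j)\sim\mu$ when the $h_j$ are i.i.d. with law $\mu$. One exists by Schauder's theorem. The network is the stationary solution of (2.1): the outputs of each layer are i.i.d. with law $\mu$ and independent of the features above them. Derivatives are taken with the outputs of a deeper layer held fixed.

A tree with arbitrary weights $\pm w$ reduces to this one. It suffices to multiply $h_v$ and $a_v$ by the product of the signs between $v$ and the root. A student therefore needs no knowledge of the teacher's signs.

The order-to-chaos parameter of the tree is

$$
\chi=\lim_{\ell\to\infty}\Big(\sum_{|v|=\ell}I_v\Big)^{1/\ell}.
$$

Appendix E shows that the limit exists, and that $h_o$ is a function of $z$ when $\chi<1$. For $\chi\ge1$, errors are measured against $h_o$.

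### 2.1 The SGD algorithm

The student trains the filters of a set $U$ consisting of the $N$ most influential units. In a tree these are the top layers. It sets $\hat z_v=\langle\hat a_v,x_v\rangle$ for $v\in U$, uses fresh Gaussian noise for the other features, and predicts $f(\hat z)$. For a tree, this is a finite network whose bottom connections receive independent draws from $\mu$.

The filters start uniformly at random on the sphere. On each new sample, all of them take a spherical gradient step on the square loss:

$$
g_v=\big(y-f(\hat z)\big)\,J_v(\hat z)\,(x_v-\hat z_v\hat a_v),\qquad 
\hat a_v\leftarrow\frac{\hat a_v+\eta g_v}{\|\hat a_v+\eta g_v\|}. \tag{2.2}
$$

Training consists of $M=\lceil\log_2n\rceil$ phases of $T=\lfloor n/M\rfloor$ steps. Phase $k=0,\dots,M-1$ uses $\eta_k=2^{-k}/(d\log^5n)$. This schedule depends neither on the layer nor on $f$.

**Effective signal-to-noise ratio.** The drift of $\hat a_v$ towards $a_v$ is proportional to

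$$
\Gamma_v=\mathbb E\big[J_v(z)J_v(\hat z)\big]\le I_v ,
$$

while the gradient noise has squared norm of order $dI_v$. This suggests that feature $v$ needs $dI_v/\Gamma_v^2$ samples. The best possible value $d/I_v$ is reached only if $\Gamma_v\asymp I_v$.

### 2.2 A spectral algorithm for an unknown link

The second algorithm is given only a finite set $U$ of patches, a degree $q$, and $n=\lfloor\delta d\rfloor$ samples with $\delta\ge2$. It starts from arbitrary unit vectors $\hat a_v$.

In round $i=0,\dots,\lfloor\log_2\delta\rfloor-1$, it takes $2^id$ fresh samples. It replaces each $\hat a_v$ by the top left singular vector of the empirical mean

$$
\widehat C_v=\widehat{\mathbb E}\big[y\,x_v\,\Psi(\hat z_{U\setminus v})^\top\big].
$$

Here $\Psi$ lists the orthonormal Hermite polynomials of degree at most $q$ in the features of the previous round. The remaining samples give the predictor $\hat f=\langle\widehat{\mathbb E}[y\Psi(\hat z_U)],\Psi(\hat z_U)\rangle$.

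### 2.3 Further related work

**Scaling laws from feature learning.** Ren et al. (2025) and Ben Arous et al. (2025) derive scaling laws for SGD in two-layer networks. Defilippis et al. (2026) prove Bayes-optimal rates for additive multi-index targets in the proportional regime. Nguyen and Barbier (2026) study Bayes-optimal laws at extensive width. The compositional model of Wortsman Zurich et al. (2026) builds on Tabanelli et al. (2026). All these targets have bounded depth.

**Learning deep targets.** Dandi et al. (2025) and Ren et al. (2026) analyze layer-wise training. Allen-Zhu and Li (2020) obtain polynomial guarantees for jointly trained quadratic networks of very slowly growing depth. Closest to our algorithm, Bruna (2026) and Dai and Bruna (2026) analyze simultaneous online SGD in a multiscale model with disjoint patches. They train hidden filters, which we do not, but the depth is fixed and the goal is recovery rather than a scaling law.

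**Depth and power laws.** The ordered and chaotic phases of random networks were described by Poole et al. (2016) and Schoenholz et al. (2017). Our stationary tree is a recursive tree process in the sense of Aldous and Bandyopadhyay (2005). The observation that exponential growth and exponential decay combine into a power law goes back at least to Miller (1957). Cagnetta and Wyart (2024) and Minniti et al. (2026) use such hierarchical counting to explain scaling laws.

**Techniques.** That learned features help to find new ones is the staircase principle of Abbe et al. (2021). We split SGD into drift and martingale as in Ben Arous et al. (2021). Our lower bounds use a second-moment argument familiar from noise sensitivity (Garban et al., 2010) and a dimension argument for kernels (Hsu, 2021).

## 3 Main Theorems

We work under the following condition, which Section 3.3 verifies for deep networks.

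**Assumption 3.1 (Ordered interactions).** There is $K<\infty$ such that, for every $v$,

$$
\sum_u\min\Big\{1,\frac{I_v}{I_u}\Big\}H_{uv}\le KI_v,\qquad \sum_uH_{uv}\le KI_v\log^2\frac e{I_v}. \tag{3.1}
$$

The ratio $H_{uv}/I_v$ is the mean Hermite degree of $J_v$ in $z_u$. The first inequality says that $J_v$ has bounded mean degree in the features that are not much stronger than $v$. The second allows its total degree to grow with depth.

In Sections 3.1 and 3.2, the constants $c,C,d_0>0$ depend only on $K$ and $\sigma$. Throughout, $d\ge d_0$.

### 3.1 Recovery of the features

**Theorem 3.1 (Feature recovery).** *Suppose that Assumption 3.1 holds.*

1. **Sufficient sample complexity.** *Let $d\le n\le\exp(d^{1/3})$ and $N\le n$. For any teacher filters, with probability at least $1-1/n$, SGD returns*
$$
\|\hat a_v-a_v\|^2\le\min\Big\{3,\ \frac{Cd\log^8n}{nI_v}\Big\}\qquad\text{for all }v\in U .
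$$

2. **Necessary sample complexity.** *Every estimator $\hat a_v\in\mathbb S^{d-1}$, even one given $f$ and all the other filters, satisfies*
$$
\mathbf E\langle\hat a_v,a_v\rangle^2\le\frac{4nI_v}{\sigma^2d}+\frac2d .
$$

The proof is in Appendices B and C.

**Sketch of the proof.** Let $\varepsilon_u=\mathbb E(\hat z_u-z_u)^2$. Lemma A.2 shows that, as long as every $\varepsilon_u\le3$,

$$
\Gamma_v\ \ge\ I_v\exp\Big(-\frac6{I_v}\sum_u\varepsilon_uH_{uv}\Big).
$$

Once the features stronger than $v$ are learned, (3.1) bounds the exponent by a constant, so $v$ is learned at the optimal speed. Before that time, positivity of $\Gamma_v$ prevents $\hat a_v$ from drifting away. An induction over dyadic ranges of influence concludes.

**Remark 3.1.** The proof also describes the trajectory. If step $4d\log^7n/I_v$ lies in the first phase, then $\|\hat a_v-a_v\|^2\le\log^{-2}n$ from that step on. By part 2, the overlap is negligible after $o(d/I_v)$ steps. Up to logarithms, features therefore emerge in order of influence, although all are trained together.

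### 3.2 Rates for the generalization error

**Theorem 3.2 (Rates).** *Suppose that Assumption 3.1 holds.*

1. *On the event of Theorem 3.1(1), SGD has*
$$
\mathrm{MSE}\le C\,R\Big(\frac{d\log^8n}{n}\Big)+2\sum_{v\notin U}I_v .
$$
2. *Every estimator has $\mathbf E\,\mathrm{MSE}\ge cR_0(cd/n)$. Every predictor that reads only the patches in $U$ has $\mathrm{MSE}\ge c\sum_{v\notin U}I_v$.*
3. *Fix $f$, $\delta\ge2$, and a finite set $U\supseteq\{v:I_v>1/\delta\}$. For every sufficiently large fixed $q$, the spectral algorithm has $\mathrm{MSE}\le CR(1/\delta)$ with probability tending to one as $d\to\infty$.*

**Corollary 3.1 (SGD has the optimal exponent).** *Suppose that Assumption 3.1 holds, and that some estimator has $\mathbf E\,\mathrm{MSE}\le B(d/n)^\beta$ for all $n\ge d$, where $0<\beta<1$. Let $d\le n\le\exp(d^{1/3})$ and $U=\{v:I_v>d/n\}$. Then, with probability at least $1-1/n$, SGD has*

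$$
\mathrm{MSE}\le C'\Big(\frac{d\log^8n}{n}\Big)^{\beta},\qquad C'=C'(K,\sigma,B,\beta).
$$

Both results are proved in Appendix D.

### 3.3 Networks of unbounded depth

From here on, constants may depend on $\phi,\rho,b,w,\sigma$, and $n\ge d$.

**Theorem 3.3 (Deep networks).**

1. *Every contractive network satisfies Assumption 3.1, with $K$ depending only on $\phi$ and $\rho$.*
2. *A tree network has $I_v\asymp(\chi/b)^{|v|}$. If $\chi<1$, it satisfies Assumption 3.1, and for $\tau\le1$,*
$$
R(\tau)\asymp R_0(\tau)\asymp\tau^\beta,\qquad \beta=\frac{\log(1/\chi)}{\log(b/\chi)} .
$$
*Hence $\beta$ is the optimal scaling exponent, and SGD attains it.*
3. *For a tree network with $\chi=1$, every estimator has $\mathbf E\,\mathrm{MSE}\ge c/\log(2n/d)$. If $\chi>1$, every estimator has $\mathbf E\,\mathrm{MSE}\ge c$.*

**Remark 3.2.** In the ordered phase, layer $\ell$ is learned at $n\approx d(b/\chi)^\ell$. The $i$-th largest influence is of order $i^{-2\gamma}$, where $2\gamma=\log(b/\chi)/\log b$. Up to logarithms, a student with $N$ trained units has error

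$$
N^{-(2\gamma-1)}+(n/d)^{-1+1/(2\gamma)} .
$$

The second term has the form found by Wortsman Zurich et al. (2026). Here $\gamma$ is determined by the network, and their boundary $\gamma=1/2$ is the edge of chaos $\chi=1$.

**Remark 3.3.** Appendix E shows that $\chi$ is within a factor $e^{4\Lambda w}$ of $bw^2\,\mathbb E\phi'(s_o)^2$, the mean-field expression of Poole et al. (2016). Both phases occur, since $\chi\le bw^2$ and, at fixed $w$, $\chi\to\infty$ along even $b$.

The last theorem shows that simpler learners do not reach $\beta$. Call a learner *$k$-local* if it estimates each $a_v$ from the labels and a prescribed set of at most $k$ patches, and then predicts with an arbitrary function of the features $\langle\hat a_v,x_v\rangle$. This covers one-shot spectral estimators applied patch by patch, with any preprocessing of the labels.

**Theorem 3.4 (Separation).** *Consider a tree network with $\chi<1$.*

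1. *There is $\beta'<\beta$ such that, for every $k$, each $k$-local learner has $\mathbf E\,\mathrm{MSE}\ge c_k(d/n)^{\beta'}$.*
2. *If $n\le\exp(d^{1/3})$, every kernel method whose kernel is independent of the filters has $\mathbf E\,\mathrm{MSE}\ge n^{-C/\log d}$.*

Theorems 3.3 and 3.4 are proved in Appendices E and F.

## 4 Discussion and Future Directions

In a shallow power-law model, one spectral step suffices to reach the optimal exponent. In the deep tree it does not. Most of the signal of a deep feature becomes visible only after the data are reweighted by the features above it. Backpropagation performs this reweighting, and loses only a constant factor over arbitrarily many layers.

Our results have three limitations. First, the patches are independent and Gaussian, and the link is monotone, so the Hermite model of Wortsman Zurich et al. (2026) is not a special case. Second, SGD trains the filters of every layer but not the weights between units. Third, the spectral algorithm, which does not need those weights, is analyzed only at fixed $n/d$, and we do not bound its cost polynomially in $n/d$. Natural next steps are to train the hidden weights by SGD and to let all units share one input.

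## A Preliminary Results

Call $\hat z$ an *$m$-copy* of $z$ if the pairs $(z_u,\hat z_u)$ are independent standard bivariate Gaussians with correlations $m_u$. Put $\varepsilon_u=2(1-m_u)$. The student's features are an $m$-copy, with $\varepsilon_u=\|\hat a_u-a_u\|^2$ on $U$ and $\varepsilon_u=2$ elsewhere.

Expand $f=\sum_\alpha c_\alpha\mathrm{He}_\alpha(z)$ in orthonormal Hermite polynomials. Integration by parts gives

$$
I_v=\sum_\alpha\alpha_vc_\alpha^2,\qquad H_{uv}=\sum_\alpha\alpha_u(\alpha_v-\mathbf 1_{u=v})c_\alpha^2. \tag{A.1}
$$

**Lemma A.1.**

*(a) Every $m$-copy satisfies $\mathbb E(f(z)-f(\hat z))^2\le\sum_uI_u\varepsilon_u$.*

*(b) Let $S$ and $F\neq\emptyset$ be disjoint finite sets of units, and let $I_F=\sum_{v\in F}I_v$. Then*

$$
\mathbb E\,\mathrm{Var}(f\mid z_S)\ge\frac{I_F^2}{I_F+\sum_{u,v\in F}H_{uv}} .
$$

*(c) Under Assumption 3.1, $\mathbb E\,\mathrm{Var}(f\mid z_S)\ge(1+2K)^{-1}\sum_{v\notin S}I_v$. In particular, $\sum_vI_v\le1+2K$.*

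**Proof.** (a) The left side equals $2\sum_\alpha c_\alpha^2(1-\prod_um_u^{\alpha_u})$. Apply $1-\prod t_i\le\sum(1-t_i)$, which holds for $t_i\in[-1,1]$.

(b) Let $X_\alpha=\sum_{v\in F}\alpha_v$. By (A.1), $\sum c_\alpha^2X_\alpha=I_F$, and $\sum c_\alpha^2X_\alpha^2$ is the denominator. The left side is at least $\sum_{X_\alpha>0}c_\alpha^2$. Conclude by Cauchy–Schwarz.

(c) Since $H$ is symmetric,

$$
\sum_{u,v\in F}H_{uv}\le2\sum_{v\in F}\sum_{u:\,I_u\le I_v}H_{uv}\le2KI_F .
$$

Let $F$ increase to $V\setminus S$. ∎

We use three classical Gaussian inequalities, valid in any dimension. Write $\mathsf N_mF(z)=\mathbb E[F(\hat z)\mid z]$.

- *Logarithmic Sobolev inequality* (Gross, 1975). If $\mathbb EF^2=1$, then $\mathbb E[F^2\log F^2]\le2\mathbb E\|\nabla F\|^2$.
- *Hypercontractivity* (see Gross, 1975). A polynomial $F$ of degree at most $k$ satisfies $\|F\|_4\le3^{k/2}\|F\|_2$.
- *Reverse hypercontractivity* (Borell, 1982). If $F>0$, $q<p<1$, and every $m_u$ equals $\sqrt{(1-p)/(1-q)}$, then $\|\mathsf N_mF\|_q\ge\|F\|_p$.

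Take $p=1/2$ and $q=-1$ in the last one. If every $|m_u|\le1/2$, then $\mathsf N_m=\mathsf N_{2m}\mathsf N_{1/2}$, and Jensen's inequality gives

$$
\mathbb E[1/\mathsf N_mF]\le\mathbb E[1/\mathsf N_{1/2}F]\le(\mathbb EF^{1/2})^{-2}. \tag{A.2}
$$

**Lemma A.2 (Alignment).** *Let $J>0$ be bounded, with square-integrable partial derivatives. Let $\hat z$ be an $m$-copy with every $m_u\ge-1/2$ and finitely many $m_u\ne0$. Then*

$$
\mathbb E[J(z)J(\hat z)]\ \ge\ \mathbb EJ^2\,\exp\Big(-\frac{6}{\mathbb EJ^2}\sum_u\varepsilon_u\,\mathbb E(\partial_uJ)^2\Big).
$$

**Proof.** By adding a constant that we later send to zero, we may assume that $J$ is bounded away from zero. Normalize $\mathbb EJ^2=1$.

Let $A=\{u:m_u\le1/2\}$, and factor $\mathsf N_m=\mathsf P_1\mathsf N$. Here $\mathsf N$ acts on the coordinates in $A$, and $\mathsf P_t$ is the semigroup with generator

$$
\sum_{u\notin A}\lambda_u(\partial_u^2-z_u\partial_u),\qquad \lambda_u=\log(1/m_u)\le\varepsilon_u .
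$$

Put $G_t=\mathsf P_t\mathsf NJ$. Jensen's inequality for the probability density $J^2$ gives

$$
\log\mathbb E[JG_1]\ge\mathbb E\Big[J^2\log\frac{G_1}{G_0}\Big]+\mathbb E\Big[J^2\log\frac{\mathsf NJ}{J}\Big]. \tag{A.3}
$$

For the first term we use the Donsker–Varadhan computation. Integration by parts gives

$$
\frac d{dt}\mathbb E[J^2\log G_t]
=\sum_{u\notin A}\lambda_u\,\mathbb E\big[J^2(\partial_u\log G_t)^2-2J\,\partial_uJ\,\partial_u\log G_t\big]
\ge-\sum_{u\notin A}\varepsilon_u\mathbb E(\partial_uJ)^2 .
$$

Integrating over $t\in[0,1]$ bounds the first term.

For the second term, fix the coordinates outside $A$ and write $\mathbb E_A$ for the remaining expectation. Let $F=J/(\mathbb E_AJ^2)^{1/2}$ and $\mathcal S=\mathbb E_A[F^2\log F^2]$. Jensen's inequality, (A.2), and Jensen's inequality again give

$$
\mathbb E_A\Big[F^2\log\frac1{F^2\,\mathsf NF}\Big]\le\log\mathbb E_A\frac1{\mathsf NF}\le-2\log\mathbb E_A[F^2F^{-3/2}]\le\tfrac32\mathcal S .
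$$

Rearranging and applying the logarithmic Sobolev inequality,

$$
\mathbb E_A\Big[F^2\log\frac{\mathsf NF}F\Big]\ge-3\mathcal S\ge-6\sum_{u\in A}\mathbb E_A(\partial_uF)^2 .
$$

Multiply by $\mathbb E_AJ^2$ and integrate the other coordinates. Since $\varepsilon_u\ge1$ on $A$, the second term of (A.3) is at least $-6\sum_{u\in A}\varepsilon_u\mathbb E(\partial_uJ)^2$. ∎

## B Analysis of SGD: Sufficient Sample Complexity

We prove Theorem 3.1(1). Write $L=\log n$, so that $L$ is large and $L^3\le d$. In Steps 1–3 we fix $v\in U$, and subscripts $i,s,t$ denote time.

**Step 1: One update.** The vector $g_v$ is orthogonal to $\hat a_v$. The normalization in (2.2) is therefore the projection onto the unit ball, and

$$
\varepsilon_{t+1}\le\varepsilon_t-2\eta X_t+\eta^2\|g_v\|^2,\qquad X_t=\langle a_v,g_v\rangle .
$$

Write $z_v=m\hat z_v+\sqrt{1-m^2}\,G$, where $G$ is a standard Gaussian independent of $\hat z$, $\zeta$ and the other $z_u$. Then

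$$
X=\sqrt{1-m^2}\,(y-f(\hat z))\,J_v(\hat z)\,G .
$$

Conditionally on the past, integration by parts in $G$ gives $\mathbb EX=(1-m^2)\Gamma_v\ge0$.

Moreover, $|X|\le\sqrt\varepsilon\,J_v(\hat z)(2+\sigma|\zeta|)|G|$, a product of independent factors. Hence $\mathbb E|X|^k\le C^kk!\,I_v\varepsilon$ for $k\ge2$. Together with $J_v\le1$, this gives

$$
\log\mathbb E\,e^{(\mathbb EX-X)/d}\le CI_v\varepsilon/d^2,\qquad \log\mathbb E\,e^{J_v(\hat z)^2}\le2I_v .
$$

**Step 2: Concentration.** Apply Markov's inequality to the two resulting exponential supermartingales, with a union bound over at most $n^3$ triples $(v,s,t)$. With probability at least $1-2n^{-2}$, all triples satisfy

$$
\sum_{i=s}^{t-1}\big((1-m_i^2)\Gamma_{v,i}-X_i\big)\le\frac{CI_v}d\sum_{i=s}^{t-1}\varepsilon_i+5dL,\qquad
\sum_{i=s}^{t-1}J_v(\hat z_i)^2\le2I_v(t-s)+5L .
$$

By Gaussian and spherical tail bounds, two more facts hold outside an event of probability $2n^{-2}$. First, $(y-f(\hat z))^2\|x_v\|^2\le CdL$ for all steps and all $v\in U$. Second, every initial error is at most $5/2$.

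We work on these events from now on. Set $\nu_k=C\eta_kdL^2$, so that $\sum_k\nu_k\le CL^{-3}$. For $s\le t$ within phase $k$,

$$
\varepsilon_t-\varepsilon_s\le\nu_k+\eta_k\sum_{i=s}^{t-1}\Big[I_v\Big(\nu_k+\frac{C\varepsilon_i}d\Big)-2(1-m_i^2)\Gamma_{v,i}\Big]. \tag{B.1}
$$

**Step 3: Waiting and contraction.** Since $\Gamma_v\ge0$, inequality (B.1) gives

$$
\varepsilon_t\le\tfrac52+C/L\quad\text{as long as the step sizes used so far sum to at most }8L^2/I_v . \tag{B.2}
$$

Let $\kappa=e^{-42K}$. Suppose that $\Gamma_v\ge\kappa I_v$ and $\varepsilon\le3$ at steps $s_0,\dots,t-1$ of phase $k$. We claim that

$$
\varepsilon_t\le\varepsilon_{s_0}\exp\big(-\kappa\eta_kI_v(t-s_0)/4\big)+C\nu_k. \tag{B.3}
$$

Indeed, $1-m^2=\varepsilon(1-\varepsilon/4)\ge\varepsilon/4$. Put $h=\kappa\eta_kI_v/4<1$ and $\nu'=4\nu_k/\kappa$. For large $d$, on every subinterval $[s,t']$, (B.1) implies

$$
\varepsilon_{t'}-\varepsilon_s\le\nu_k+h\sum_{i=s}^{t'-1}(\nu'-\varepsilon_i).
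$$

Compare with $\bar\varepsilon_i=\nu'+\varepsilon_{s_0}(1-h)^{i-s_0}$, whose increments are $h(\nu'-\bar\varepsilon_i)$. Let $s\le t$ be the last time with $\varepsilon_s\le\bar\varepsilon_s$. If $s=t$, we are done. Otherwise the inequality on $[s,s+1]$ gives $\varepsilon_{s+1}\le\bar\varepsilon_{s+1}+\nu_k$. The inequality on $[s+1,t]$, where $\varepsilon_i>\bar\varepsilon_i$, then gives $\varepsilon_t\le\bar\varepsilon_t+2\nu_k$. This proves (B.3).

**Step 4: Sequential recovery.** Define

$$
U_j=\{v\in U:2^{-j-1}<I_v\le2^{-j}\},\qquad t_j=(2^{j+1}-1)\lceil L^2/\eta_0\rceil .
$$

Let $j_*\ge-1$ be the largest index with $t_{j_*}\le T$. For $v\in U_j$,

$$
\eta_0I_vT\ge L^2/2\ \text{ if }j\le j_*,\qquad \eta_0I_vT\le4L^2\ \text{ if }j>j_*. \tag{B.4}
$$

In particular, $I_v\ge e/n$ when $j\le j_*$. We prove the following statement by induction on $t$:

> At time $t$, every $\varepsilon_u\le3$. Moreover, $\varepsilon_u\le L^{-2}$ whenever $u\in U_j$, $j\le j_*$ and $t_j\le t$.

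Assume it at all times before $t$, and let $v\in U_j$. If $j>j_*$ or $t\le t_{j-1}$, then (B.2) applies and suffices.

Otherwise, consider a time $i\in[t_{j-1},t)$. The units in $U_0,\dots,U_{j-1}$ then have error at most $L^{-2}$. Every other unit, trained or not, has $I_u\le2I_v$ and error at most $3$. Thus $\varepsilon_u\le6\min\{1,I_v/I_u\}+L^{-2}$ for all $u$. Assumption 3.1 gives $\sum_u\varepsilon_uH_{uv}\le7KI_v$, and Lemma A.2 gives $\Gamma_{v,i}\ge\kappa I_v$.

Now use (B.2) at time $t_{j-1}$, and then (B.3) phase by phase. We obtain $\varepsilon_v\le5/2+C/L\le3$ at time $t$. If $t\ge t_j$, then $\eta_0I_v(t_j-t_{j-1})\ge L^2/2$ gives

$$
\varepsilon_v\le3e^{-\kappa L^2/8}+CL^{-3}\le L^{-2}.
$$

This closes the induction. Since $t_j\le4dL^7/I_v$, it also proves Remark 3.1.

**Step 5: Final accuracy.** Let $v\in U_j$ with $j\le j_*$, and let $k$ be the last phase with $\eta_kI_vT\ge L^2/2$. It exists by (B.4). It is not the final phase, so $\eta_kI_vT<L^2$. Applying (B.3) in phase $k$ and in the later phases bounds the final error by

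$$
3e^{-\kappa L^2/8}+C\nu_k\le\frac{CdL^5}{nI_v}.
$$

If $j>j_*$, then (B.4) gives $I_v\le CdL^8/n$, and the bound $\varepsilon_v\le3$ is enough. ∎

## C Necessary Sample Complexity

Suppose that $\hat a_v$ is computed from observations whose mutual information with $a_v$ is $\mathcal I$. For a fixed unit vector $u$, the even moments of $\sqrt d\langle a_v,u\rangle$ are at most the Gaussian ones. Hence $\mathbf Ee^{d\langle a_v,u\rangle^2/4}\le\sqrt2$.

Apply the variational inequality $E_QX\le\mathrm{KL}(Q\|P)+\log E_Pe^X$, with $Q$ the joint law of $(a_v,\hat a_v)$ and $P$ the product of its marginals. This gives

$$
\mathbf E\langle\hat a_v,a_v\rangle^2\le(4\mathcal I+2)/d. \tag{C.1}
$$

Now reveal the data and all other filters. Let $f'$ be the teacher with $a_v$ redrawn independently. Convexity of relative entropy and Lemma A.1(a) give

$$
\mathcal I\le\frac n{2\sigma^2}\,\mathbf E\,\mathbb E(f-f')^2\le\frac{nI_v}{\sigma^2}.
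$$

This proves Theorem 3.1(2). ∎

## D Derivation of the Rates

**Proof of Theorem 3.2(1).** Insert Theorem 3.1(1) into Lemma A.1(a). ∎

**Proof of Theorem 3.2(2).** The second statement is Lemma A.1(c).

For the first, let $S=\{v:I_v>\sigma^2d/(32n)\}$, a finite set. Enumerate the units starting with $S$. Let $\Delta_v$ be the martingale difference operator associated with revealing the patch $x_v$ in this order. These operators are mutually orthogonal projections that do not depend on the filters. We can write

$$
\Delta_vf=\sum_{k\ge1}F_k\,\mathrm{He}_k(\langle a_v,x_v\rangle), \tag{D.1}
$$

where the $F_k$ are functions of the earlier features. Their norms do not depend on the filters.

Fix $v\notin S$, and condition on the data and the other filters. Let $a,a'$ be independent draws from the posterior of $a_v$. The posterior mean of $\Delta_vf$ has expected squared norm

$$
\sum_{k\ge1}\|F_k\|_2^2\,\mathbf E\langle a,a'\rangle^k\le\|\Delta_vf\|_2^2\;\mathbf E|\langle a,a'\rangle| .
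$$

The pair $(a,a')$ has the same law as $(a_v,a')$, and $a'$ is an estimator. For $d\ge16$, Theorem 3.1(2) therefore gives $\mathbf E|\langle a,a'\rangle|\le1/2$. So every estimate of $\Delta_vf$, including $\Delta_v\hat f$, has expected squared error at least $\frac12\|\Delta_vf\|_2^2$. Summing over $v\notin S$,

$$
\mathbf E\,\mathrm{MSE}\ge\tfrac12\,\mathbb E\,\mathrm{Var}(f\mid z_S). \tag{D.2}
$$

Lemma A.1(c) concludes. ∎

**Proof of Theorem 3.2(3).** Let $m_u=\langle\hat a_u,a_u\rangle$ on $U$ and $m_u=0$ elsewhere. Put $\tau_i=4(1+\sigma^2)e^{24K}2^{-i}$. We show that after round $i$, with probability tending to one,

$$
1-m_u^2\le\tau_i/I_u\qquad\text{for all }u. \tag{D.3}
$$

This is automatic when $I_u\le\tau_i$. That covers the start $i=-1$ and every $u\notin U$.

Let $I_v>\tau_i$, and condition on the earlier rounds. The component of $x_v$ orthogonal to $a_v$ is independent of $(y,\Psi)$. Hence $\widehat C_v=a_v\hat\xi^\top+E$, where $a_v^\top E=0$ and

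$$
\hat\xi=\xi+o_P(1),\qquad \xi=\mathbb E[yz_v\Psi]=\mathbb E[J_v\Psi].
$$

In an orthonormal basis of $a_v^\perp$, the matrix $E$ has the law of $(2^id)^{-1/2}G\widehat\Sigma^{1/2}$. Here $G$ is a standard Gaussian matrix with $d-1$ rows and a fixed number of columns, and

$$
\widehat\Sigma=\widehat{\mathbb E}[y^2\Psi\Psi^\top]\preceq(1+\sigma^2+o_P(1))\,\mathrm{Id}.
$$

Therefore $\|E\|_{\rm op}^2\le(1+\sigma^2+o_P(1))2^{-i}$. The top singular value of $\widehat C_v$ is at least $\|\hat\xi\|$. Projecting the singular vector equation onto $a_v^\perp$ shows that the new overlap satisfies $1-m_v^2\le\|E\|_{\rm op}^2/\|\hat\xi\|^2$.

It remains to bound $\|\xi\|$ from below. We have $\|\mathbb E[J_v\mid\hat z_{U\setminus v}]\|_2^2=\mathbb E[J_v(z)J_v(z')]$, where $z'$ is a copy with correlation $m_u^2$ at $u\ne v$ and $0$ at $v$. By (D.3) for round $i-1$, this copy has $\varepsilon_u\le4\min\{1,I_v/I_u\}$. Lemma A.2 gives the lower bound $e^{-24K}I_v$.

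Choose $q$ so that, for every $v\in U$, the Hermite mass of $J_v$ above degree $q$ is at most half this bound. Then $\|\xi\|^2\ge\frac12e^{-24K}I_v$, and (D.3) follows.

In the last round $\tau_i\le C/\delta$. At least $d$ samples remain to estimate a fixed number of coefficients, so

$$
\mathrm{MSE}\le\sum_uI_u(1-m_u^2)+\sum_{|\alpha|>q}c_\alpha^2+o_P(1).
$$

The first term is at most $CR(1/\delta)$, and the second is at most $R(1/\delta)$ for large $q$. ∎

**Proof of Corollary 3.1.** Theorem 3.2(2) and $\sum_vI_v\le1+2K$ give $R_0(\tau)\le C'\tau^\beta$ for all $\tau>0$. Splitting the influences dyadically,

$$
R(\tau)\le\sum_{i\ge0}2^{1-i}R_0(2^i\tau)\le C'\tau^\beta .
$$

Also $|U|\le(1+2K)n/d\le n$, so Theorem 3.2(1) applies. ∎

## E Explicit Computations for Deep Networks

### E.1 Contractive networks

We prove Theorem 3.3(1). Let $D=\mathrm{diag}(\phi'(s_u))$ and $P^{(j)}=(WD)^j$, so that $P^{(j)}\le W^j$ entrywise. Differentiating (2.1) gives $\partial s/\partial z=P=\sum_{j\ge0}P^{(j)}$ and $J_v=\phi'(s_o)P_{ov}$. Differentiating again,

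$$
\partial_uJ_v=\sum_p\frac{\phi''}{\phi'}(s_p)\,J_pP_{pv}P_{pu}. \tag{E.1}
$$

The signal $J_v$ is a sum of positive terms, one for each path from $o$ to $v$. Therefore

$$
J_pP_{pv}\le J_v\quad\text{for each }p,\qquad \sum_pJ_pP^{(j)}_{pv}\le J_v\quad\text{for each }j. \tag{E.2}
$$

The columns of $P$ have bounded sums, so (E.1) gives $|\partial_u\log J_v|\le C$.

**Step 1: Comparing influences.** Let $\mathbb E_p$ denote expectation under the density $J_p^2/I_p$. Integration by parts gives $\mathbb E_pz_u^2=1+2\mathbb E_p[z_u\partial_u\log J_p]$, hence $\mathbb E_pz_u^2\le C$.

Since $|s_u-z_u|\le1$ and $\log\phi'$ is Lipschitz, it follows that $\mathbb E_p\log\phi'(s_u)\ge-C$. Jensen's inequality on each path gives $\mathbb E_pP^{(r)}_{pu}\ge c^r(W^r)_{pu}$. By (E.2),

$$
\sqrt{I_u/I_p}\ge c^r(W^r)_{pu}. \tag{E.3}
$$

**Step 2: Weak features barely move strong units.** Fix $v$. Let $\omega_u=\min\{1,I_v/I_u\}\le\sqrt{I_v/I_u}$, and let $Q_p=(\sum_u\omega_uP_{pu}^2)^{1/2}$. By (E.3) and the bound on row sums,

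$$
\sum_u\omega_u(W^r)_{pu}^2\le\min\big\{\rho^{2r},\ c^{-r}\sqrt{I_v/I_p}\big\}.
$$

Summing the square roots over $r$ gives $Q_p\le C\min\{1,I_v/I_p\}^{c'}$ for some $c'>0$.

**Step 3: Summation.** By (E.1) and Minkowski's inequality,

$$
\Big(\sum_u\omega_uH_{uv}\Big)^{1/2}\le\Lambda\sum_{j\ge0}\Big\|\sum_pJ_pP^{(j)}_{pv}Q_p\Big\|_2 .
$$

Split the $j$-th term according to the size of $I_p$.

- The units with $I_p>\rho^{-j}I_v$ contribute at most $C\rho^{c'j}\sqrt{I_v}$, by Step 2 and (E.2).
- The others contribute at most $C\rho^{-j/2}\sqrt{I_v}\sum_p(W^j)_{pv}\le C\rho^{j/2}\sqrt{I_v}$.

Summing over $j$ proves the first inequality in (3.1).

For the second, replace $\omega_u$ by $1$. Still $Q_p\le C$, so the $j$-th term is at most $C\min\{\sqrt{I_v},\rho^j\}$. These terms sum to at most $C\sqrt{I_v}\log(e/I_v)$. ∎

### E.2 Tree networks

Write $p\preceq v$ if $p$ lies on the path from $o$ to $v$. Then

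$$
J_v=w^{|v|}\prod_{p\preceq v}\phi'(s_p).
$$

By stationarity, $I_v=I_{|v|}$ depends only on the depth, and $I_{\ell+1}\le w^2I_\ell$.

**Bounded distortion.** Change the output $h_t$ of a unit $t$ within $[-1,1]$, and recompute the units above it. The preactivation of its $j$-th ancestor moves by at most $2w^j$. Since $\log\phi'$ is Lipschitz, any product of factors $\phi'(s_p)$ over distinct strict ancestors of $t$ changes by a bounded ratio. Setting $h_t=0$, we obtain:

> **(BD)** If $v$ is outside the subtree of $t$, then $J_v$ is within constant factors of a variable independent of that subtree.

**Influences.** Let $t$ be a child of $p$, and let $u$ lie in the subtree of $t$. Then $J_u=wJ_p\,\partial_uh_t$ and $\mathbb E(\partial_uh_t)^2=I_{|u|-|t|}$. By (BD), $I_{k+r+1}\asymp I_kI_r$.

Thus $\log I_{\ell-1}$ is additive in $\ell$ up to a bounded error. Fekete's lemma, applied in both directions, gives $I_\ell\asymp\theta^\ell$ for some $\theta\in(0,w^2]$. Hence $\chi=b\theta$ exists.

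**The output is a function of the features when $\chi<1$.** Resampling one output at depth $\ell+1$ changes $h_o$ by at most $CJ_p$, where $p$ is its parent. The Efron–Stein inequality gives

$$
\mathbb E\,\mathrm{Var}\big(h_o\mid z_v,\ |v|\le\ell\big)\le C\chi^\ell\to0 .
$$

**Interactions.** Let the last common unit on the paths to $u$ and $v$ have depth $k$, and put $r=|u|-k$. If $r=0$, then $|\partial_uJ_v|\le CJ_v$. Otherwise, let $t$ be the next unit on the path to $u$. Then $|\partial_uJ_v|\le CJ_v\,\partial_uh_t$, and (BD) applies. In both cases,

$$
H_{uv}\le CI_v\theta^r. \tag{E.4}
$$

For given $v$, $k$ and $r$, there are at most $b^r$ such units $u$.

**Proof of Theorem 3.3(2).** Let $\chi<1$ and $|v|=\ell$. By (E.4),

$$
\sum_u\min\Big\{1,\frac{I_v}{I_u}\Big\}H_{uv}\le CI_v\sum_{r\ge0}\chi^r\sum_{k\le\ell}\min\{1,\theta^{\ell-k-r}\}\le CI_v\sum_{r\ge0}(r+1)\chi^r .
$$

Similarly, $\sum_uH_{uv}\le C(\ell+1)I_v\le CI_v\log(e/I_v)$. So Assumption 3.1 holds.

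Let $\ell$ be the first depth with $I_\ell\le\tau$, so that $\theta^\ell\asymp\tau$. Then $R_0(\tau)\asymp\chi^\ell\asymp\tau^\beta$, and $R(\tau)-R_0(\tau)\le\tau b^\ell\le C\chi^\ell$. ∎

**Proof of Theorem 3.3(3).** The bound of Appendix C on $a_v$ remains valid: reveal also the outputs at depth $|v|+1$, and apply Lemma A.1(a) conditionally on them.

Apply the proof of (D.2) to $\mathbb E[h_o\mid z]$, and add the error $\mathbb E\,\mathrm{Var}(h_o\mid z)$ that no predictor can remove. This gives $\mathbf E\,\mathrm{MSE}\ge\frac12\mathbb E\,\mathrm{Var}(h_o\mid z_S)$.

Since $I_\ell\le w^{2\ell}$, the set $S$ misses a layer $F$ of depth $\ell\le C\log(2n/d)$. The proof of Lemma A.1(b) applies with squared Hermite coefficients averaged over the outputs at depth $\ell+1$. With (E.4), it gives

$$
\mathbb E\,\mathrm{Var}(h_o\mid z_S)\ge\frac{c\chi^{2\ell}}{\chi^\ell\sum_{r=0}^\ell\chi^r}=\frac c{\sum_{r=0}^\ell\chi^{-r}} .
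$$

This is $c/(\ell+1)$ when $\chi=1$, and it is bounded below when $\chi>1$. ∎

**Proof of Remark 3.3.** Along a path $v_0,v_1,\dots$ from the root, the variables $s_{v_k}-wh_{v_{k+1}}$ are i.i.d. and lie within $w$ of $s_{v_k}$. Replace each $s_{v_k}$ by this variable, factor the expectation, and replace back. Each replacement costs at most a factor $e^{2\Lambda w}$ per layer. This proves the comparison with $bw^2\mathbb E\phi'(s_o)^2$.

For even $b$, the characteristic function of $s_o$ is nonnegative, and it is at least $1/2$ for $|t|\le(1+b)^{-1/2}$. Hence $\mathbb Ee^{-s_o^2/2}\ge c/\sqrt b$. Also $\phi'(s)^2\ge\phi'(0)^2e^{-2\Lambda|s|}\ge ce^{-s^2/2}$. Therefore $\chi\ge cw^2\sqrt b$, with $c$ depending only on $\phi$. ∎

## F Deferred Proofs

Both parts of Theorem 3.4 rest on the fact that the mean of a backpropagated signal is exponentially smaller than its root mean square.

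**Lemma F.1.** *In a tree network, there is $c_0>0$ such that $(\mathbb EJ_v)^2\le4e^{-c_0|v|}I_v$ for all $v$.*

**Proof.** Let $\mathbb P_1$ have density $J_v/\mathbb EJ_v$. Take $u\preceq v$, and vary $z_u$ alone. The factors of $J_v$ below $u$ do not change, and those above $u$ change by a bounded ratio. Also $\phi'(s_u)\asymp\phi'(z_u)$. So under $\mathbb P_1$, the law of $z_u$ has density at most $C\phi'$ with respect to the Gaussian law.

The function $\phi'$ is integrable and has a Lipschitz logarithm, so it vanishes at infinity. Choose $B$ with $C\phi'\le1/4$ outside $[-B,B]$, and let $p=\mathbb P(|z_u|>B)$. Let $\mathcal A$ be the event that at most $p(|v|+1)/2$ units $u\preceq v$ have $|z_u|>B$.

Markov's inequality gives $\mathbb P_1(\mathcal A)\ge1/2$. The Chernoff bound gives $\mathbb P(\mathcal A)\le e^{-p|v|/8}$. Finally,

$$
\tfrac12\mathbb EJ_v\le\mathbb E[J_v\mathbf 1_{\mathcal A}]\le\sqrt{I_v\,\mathbb P(\mathcal A)} .\qquad∎
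$$

**Proof of Theorem 3.4(1).** Let $S$ consist of $v$ and the patches used to estimate $a_v$. Put $F=\mathbb E[J_v\mid z_S]$. Since $|\partial_u\log F|\le C$ for each $u\in S$, Gaussian concentration gives

$$
\mathbb EF^2\le e^{2\mathbb E\log F+C|S|}\le C_k(\mathbb EJ_v)^2 .
$$

Let $\varphi$ be the density of $\sigma\zeta$. The conditional density of the label is $p(y\mid z_S)=\mathbb E[\varphi(y-f)\mid z_S]$. It satisfies

$$
p(y\mid z_S)\ge\inf_{|t|\le1}\varphi(y-t),\qquad |\partial_vp(y\mid z_S)|\le F\sup_{|t|\le1}|\varphi'(y-t)| .
$$

Given the other filters, the information about $a_v$ in one sample $(x_S,y)$ is at most the mean relative entropy of $p(\cdot\mid z_S)$ with respect to $p(\cdot\mid z_{S\setminus v})$. Bound this by the chi-square divergence, and apply the Gaussian Poincaré inequality in $z_v$. The result is at most $C\,\mathbb EF^2$. By Lemma F.1, the $n$ samples carry information at most $C_kn(\theta e^{-c_0})^{|v|}$.

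By (C.1), there is a depth $\ell$ with $(\theta e^{-c_0})^\ell\asymp_kd/n$ such that $\mathbf E\langle\hat a_v,a_v\rangle^2\le1/4$ whenever $|v|\ge\ell$. The predictor sees $x_v$ only through $\langle\hat a_v,x_v\rangle$, so (D.1) gives

$$
\|\Delta_v(f-\hat f)\|_2^2\ge(1-\langle\hat a_v,a_v\rangle^2)\,\|\Delta_vf\|_2^2 .
$$

Order the units by depth, sum over $|v|\ge\ell$, and apply Lemma A.1(c). We obtain $\mathbf E\,\mathrm{MSE}\ge c\chi^\ell\ge c_k(d/n)^{\beta'}$, where

$$
\beta'=\frac{\log(1/\chi)}{\log(b/\chi)+c_0}<\beta .\qquad∎
$$

**Proof of Theorem 3.4(2).** We first show that $f$ has Hermite mass at least $e^{-Ck}$ above each degree $k\ge1$. By duality, hypercontractivity and Hölder's inequality, the part of $J_v$ of degree at most $k$ has squared norm at most

$$
3^k\|J_v\|_{4/3}^2\le3^k\|J_v\|_1\|J_v\|_2 .
$$

By Lemma F.1, this is at most $I_v/2$ when $|v|=\lceil Ck\rceil$. For such $v$, we have $\sum_{|\alpha|>k}\alpha_vc_\alpha^2\ge I_v/2$. On the other hand, $\sum_\alpha\alpha_v^2c_\alpha^2=I_v+H_{vv}\le CI_v$. Cauchy–Schwarz gives

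$$
\sum_{|\alpha|>k}c_\alpha^2\ge cI_v\ge e^{-Ck}. \tag{F.1}
$$

Take $k=\lceil4\log(2n)/\log d\rceil$, which is at most $\sqrt d$ for large $d$. As a function of $x$, the polynomial $\mathrm{He}_\alpha(z)$ lies in the space $\mathcal H_\alpha$ of functions of Hermite degree exactly $\alpha_v$ in each patch $v$. These spaces are orthogonal and do not depend on the filters.

For two draws $a,a'$ of the filters, the corresponding polynomials have inner product $\prod_v\langle a_v,a_v'\rangle^{\alpha_v}$. We also have $\mathbf E|\langle a_v,a'_v\rangle|^j\le(j/d)^{j/2}$, and these moments decrease in $j$. By Schur's test, every fixed $\psi$ of unit norm and every $|\alpha|>k$ therefore satisfy

$$
\mathbf E\langle\psi,\mathrm{He}_\alpha\rangle^2\le\prod_v\mathbf E|\langle a_v,a_v'\rangle|^{\alpha_v}\le(k/d)^{k/2}\le d^{-k/4}\le\frac1{2n}.
$$

A kernel predictor lies in a space of dimension at most $n$ that is determined by the training inputs, and is thus independent of the filters. The projection of that space onto $\mathcal H_\alpha$ captures, on average, at most half the squared norm of $\mathrm{He}_\alpha$. By (F.1),

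$$
\mathbf E\,\mathrm{MSE}\ge\tfrac12\sum_{|\alpha|>k}c_\alpha^2\ge n^{-C/\log d}.\qquad∎
$$
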